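# FASTER FRACTIONAL PACKING OF T-JOINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barahona showed that a maximum fractional packing of $T$-joins in a graph with $n$ nodes and $m$ edges can be found with $O(n^2)$ minimum $T$-cut computations, in $O(n^6)$ time. We give two faster exact algorithms. The first is deterministic and strongly polynomial. It uses $O(n\log n)$ minimum $T$-cuts and $O(n^3m\log n)$ time, and returns at most $m$ $T$-joins. The second is randomized and requires polynomially bounded integer capacities. Its expected number of arithmetic operations is $nm^{1+o(1)}$, while listing the $T$-joins of an optimal packing can take $\Omega(nm)$.

## 1. Introduction

This paper gives two algorithms for packing $T$-joins. Let $G=(V,E)$ be a simple graph with $n$ nodes, $m$ edges and no isolated node. Let $c\ge0$ be rational capacities, and let $T\subseteq V$ be nonempty and of even size. A *$T$-join* is an edge set whose nodes of odd degree are exactly those of $T$. A set $S\subseteq V$ is *odd* if $|S\cap T|$ is odd, and then the set $\delta(S)$ of edges leaving $S$ is a *$T$-cut*. The packing problem has one variable for each $T$-join $U$:
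$$\max\Big\{\sum_U \alpha_U \;:\; \sum_{U\ni e}\alpha_U\le c(e)\ \ (e\in E),\quad \alpha\ge0\Big\}.$$
By the theorem of Edmonds & Johnson [6], its value is the minimum capacity $\lambda(G)$ of a $T$-cut. We assume $\lambda(G)>0$.

Barahona [2] gave a combinatorial algorithm for this problem, related to the arborescence packing algorithm of Gabow & Manu [7]. It computes $O(n^2)$ minimum $T$-cuts and returns at most $m+2n-1$ $T$-joins. Its running time is $O(n^6)$, or $O(n^4m)$ with the maximum flow algorithms of [11, 15]. Matsuoka [12] gave a scheme for all ideal clutters, which here uses at most $m^2$ minimum $T$-cuts and returns at most $m$ $T$-joins.

A special case is to write a point of the perfect matching polytope as a convex combination of perfect matchings. Padberg & Wolsey [17] solved the related covering problem by flow computations, and Vazirani [19] gave a decomposition algorithm that uses $O(n^3m^2)$ maximum flows. For bipartite graphs, Goel, Kapralov & Khanna [9] achieve expected time $O(nm\log^2n)$. We know of no comparable bound for general graphs.

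We prove the following.

* For arbitrary capacities, an optimal packing with at most $m$ $T$-joins can be found by a deterministic combinatorial algorithm with $O(n\log n)$ minimum $T$-cut computations, in $O(n^3m\log n)$ time (Theorem 1).
* For integer capacities bounded by $n^{O(1)}$, an optimal packing with $O(m\log^5n)$ $T$-joins can be found in expected time $nm^{1+o(1)}$ (Theorem 2). For algorithms that list their $T$-joins edge by edge, this is best possible up to the factor $m^{o(1)}$.

Throughout, *time* counts arithmetic operations and comparisons on rationals of polynomial length. It does not count bit operations.

Both algorithms build on the greedy scheme of [2], which subtracts $T$-joins that respect a laminar family of minimum $T$-cuts. The first algorithm chooses the $T$-joins so that a long Newton search for a step length is paid for by many new minimum cuts. Its analysis uses an inequality of the kind introduced by Radzik [18].

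The second algorithm uses the almost-linear Gomory–Hu tree algorithm of [1]. Substituting it into [2] meets two obstacles. First, even linear time per $T$-join adds up to $m^2$. We therefore split the instance into sparse instances without losing any packing value. Second, the greedy scheme can multiply denominators at every new cut, whereas [1] needs polynomially bounded capacities. We show that after a random perturbation, rounded capacities determine every step exactly. The splitting moves come from the short cycle sparsification of Chu et al. [4]; the new point is to keep every odd cut inequality. Using a perturbation to make low precision sufficient is in the spirit of Beier & Vöcking [3].

We write $\chi^F$ for the incidence vector of $F$, and $x(F)=\sum_{e\in F}x_e$. A family of nonempty sets is *laminar* if any two members are nested or disjoint. Such a family on $V$ has fewer than $2n$ members. *Polynomially bounded* means at most $n^{O(1)}$ in absolute value.

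Section 2 collects facts about $T$-cuts, and Section 3 describes the first algorithm. Sections 4, 5 and 6 contain the three stages of the second. Section 7 states the theorems and completes the analysis.

## 2. Minimum T-cuts and uncrossing

Padberg & Rao [16] showed that one of the cuts of a Gomory–Hu tree is a minimum $T$-cut. Such a tree takes $n-1$ maximum flows, hence $O(n^2m)$ time [11, 15]. For polynomially bounded integer capacities it can be built deterministically in $m^{1+o(1)}$ time [1, Theorem 1.1].

For $x=(c,\lambda)\in\mathbb R^E\times\mathbb R$, the *slack* of an odd set $S$ is
$$s_S(x)=c(\delta(S))-\lambda .$$
We call $S$ *tight* if its slack is zero. We call $x$ *feasible* if $x\ge0$ and no slack is negative. The *generators* are the vectors $(\chi^U,1)$ with $U$ an acyclic $T$-join, and the vectors $(\chi^{\{e\}},0)$ with $e\in E$. By [6], the feasible vectors are exactly the nonnegative combinations of generators. Every generator $g$ has $s_S(g)\in\{0,\dots,n\}$.

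Let $\Phi$ be a laminar family of odd sets, stored as a tree with root $V$. The *children* of $A\in\Phi\cup\{V\}$ are the maximal members of $\Phi$ properly contained in $A$, together with the remaining single nodes of $A$. We need the standard uncrossing argument in the following form.

**Lemma 1.** *Given $\Phi$ and an odd set $S$, one can find in $O(n)$ time odd sets $B_A$, for $A\in\Phi\cup\{V\}$, such that $B_A$ is a union of children of $A$ and*
$$\chi^{\delta(S)}+\sum_{A\in\Phi}\chi^{\delta(A)}=\sum_{A\in\Phi\cup\{V\}}\chi^{\delta(B_A)}+2z \tag{1}$$
*for some $z\ge0$. Adding all the sets $B_A$ to $\Phi$ keeps it laminar.*

**Proof.** Process the members of $\Phi$ from the smallest upwards, starting with $S'=S$. When $A$ is processed, exactly one of $A\cap S'$ and $A\setminus S'$ is odd. Call it $B_A$. Replace $S'$ by the odd set $S'\cup A$ in the first case, and by the odd set $S'\setminus A$ in the second. If $E(X,Y)$ denotes the edges between $X$ and $Y$, then
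$$\begin{aligned}\chi^{\delta(S')}+\chi^{\delta(A)}&=\chi^{\delta(A\cap S')}+\chi^{\delta(S'\cup A)}+2\chi^{E(S'\setminus A,\,A\setminus S')}\\&=\chi^{\delta(A\setminus S')}+\chi^{\delta(S'\setminus A)}+2\chi^{E(S'\cap A,\,V\setminus(S'\cup A))}.\end{aligned}$$
Let $B_V$ be the final $S'$. Summing the identities gives (1).

Once $A$ has been processed, $S'$ never splits it again. So each $B_A$ is a union of children of $A$, which implies laminarity. Processing $A$ takes time proportional to its number of children. □

To *uncross $S$ into $\Phi$* means to add these sets to $\Phi$. Both sides of (1) contain $|\Phi|+1$ cuts, so every vector $y$ satisfies
$$s_S(y)+\sum_{A\in\Phi}s_A(y)=\sum_{A\in\Phi\cup\{V\}}s_{B_A}(y)+2\sum_e z_ey_e. \tag{2}$$

**Lemma 2.** *Let $x$ be feasible, and let $S$ and all members of $\Phi$ be tight.*

(a) *All sets $B_A$ are tight, and $z$ vanishes on the support of $x$.*

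(b) *Suppose that $y$ is supported within the support of $x$, that $s_A(y)=0$ for all $A\in\Phi$, and that $s_S(y)\ne0$. Then uncrossing $S$ enlarges $\Phi$.*

(c) *The incidence vectors of the tight cuts, restricted to the support of $x$, have rank less than $2n$.*

**Proof.** Evaluating (2) at $x$ gives (a). Evaluating it at $y$ then gives (b). For (c), apply (a) and (1) with $\Phi$ a maximal laminar family of tight sets. □

## 3. The strongly polynomial algorithm

We start with $x=(c,\lambda(G))$ and subtract multiples of generators until $x=0$. The $T$-joins that were subtracted then form an optimal packing. We keep $x$ feasible, and we keep a laminar family $\Phi$ of tight sets. A generator $g$ is *admissible* for $x$ if its support lies in that of $x$ and $s_A(g)=0$ for all $A\in\Phi$.

**Lemma 3.** *Let $x\ge0$, and let $f$ be a coordinate or a slack function with $f(x)>0$. In $O(n^3)$ time one can find an admissible generator $g$ with $f(g)\ge1$, or decide that none exists. One exists if $x$ is feasible and the members of $\Phi$ are tight.*

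**Proof.** For the last claim, write $x$ as a positive combination of generators. All of them are admissible, and one has $f(g)\ge1$.

To find one, first try the generators $(\chi^{\{e\}},0)$. Suppose that none works and that the last coordinate of $x$ is positive. Let $a\in\{0,1\}^E$ be the edge coefficients of $f$. Every positive edge with $a_e=1$ lies in some $\delta(A)$ with $A\in\Phi$. Hence the weights $n\sum_{A\in\Phi}\chi^{\delta(A)}-a$ are nonnegative on the support of $x$. An acyclic $T$-join of minimum weight in this support, if there is one, is found in $O(n^3)$ time by shortest paths and weighted matching [6]. Among acyclic $T$-joins $U$ it minimizes $\sum_A|U\cap\delta(A)|$, and subject to this it maximizes $a(U)$. So it works if any of them does. □

Put $r=\lceil\log_4(8n^5)\rceil$. The algorithm consists of three procedures.

**Pack**

* Step 0. Set $x\leftarrow(c,\lambda(G))$ and $\Phi\leftarrow\emptyset$.
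* Step 1. Define a trial sequence, starting with $x_0=x$. Given $x_j\neq0$, choose a smallest positive coordinate, with value $\tau_j$. Find a generator $g_j$ that is admissible for $x_j$ and has a 1 in this coordinate. Put $x_{j+1}=x_j-\tau_jg_j$. The sequence ends at $0$, or when there is no $g_j$.
* Step 2. Let $x_j$ be the last feasible term. Accept the first $j$ subtractions and set $x\leftarrow x_j$. If $x=0$, stop. Otherwise call Advance$(g_j,\tau_j)$ and go to Step 1.

**Advance$(g,t_0)$**

* Step 1. For $i=1,2,\dots$, as long as $x-t_{i-1}g$ is infeasible, let $S_i$ be an odd set of minimum slack at this vector, and put $t_i=s_{S_i}(x)/s_{S_i}(g)$. Let $t_\nu$ be the last value.
* Step 2. Set $x\leftarrow x-t_\nu g$ and uncross $S_\nu$ into $\Phi$.
* Step 3. Call Tighten$(S_i)$ for each positive multiple $i$ of $r$ with $i<\nu$, in decreasing order of $i$.

**Tighten$(R)$**

* While $s_R(x)>0$, find an admissible $g$ with $s_R(g)\ge1$ and call Advance$(g,\,s_R(x)/s_R(g))$ with $S_0=R$.

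The terms of a trial sequence are nonnegative and their slacks do not increase, so the feasible terms form an initial segment. By Lemma 3, a feasible nonzero term has a successor. Thus a call of Advance from Pack has $\nu\ge1$.

**Lemma 4.** *In a call of Advance with $\nu\ge1$, let $\sigma_0=t_0-t_\nu$, and let $\sigma_i=s_{S_i}(x-t_\nu g)$ for $0<i<\nu$. These numbers are positive, and $\sigma_{i+r}\le\sigma_i/(4n^2)$ whenever $i+r<\nu$.*

**Proof.** Let $k_i=s_{S_i}(g)\in\{1,\dots,n\}$ and $\Delta_i=t_{i-1}-t_i>0$. The slack of $S_i$ at $x-tg$ is $k_i(t_i-t)$. Since $S_i$ has minimum slack at $t=t_{i-1}$,
$$k_i\Delta_i\ \ge\ k_{i+1}(\Delta_i+\Delta_{i+1})\ \ge\ 2k_{i+1}\sqrt{\Delta_i\Delta_{i+1}} .$$
So the $k_i$ decrease, and the search terminates. Also $k_{i+1}^2\Delta_{i+1}\le k_i^2\Delta_i/4$, whence $\Delta_{i+j}\le n^24^{-j}\Delta_i$. Finally $\sigma_i\ge\Delta_{i+1}$, and
$$\sigma_{i+r}\le n\sum_{j\ge r}\Delta_{i+1+j}\le2n^34^{-r}\Delta_{i+1}\le\sigma_i/(4n^2).\qquad\square$$

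**Lemma 5.** *Every call of Advance has $x-t_0g\ge0$, and its Step 2 enlarges $\Phi$. Every call of Tighten calls Advance at least once.*

**Proof.** Suppose that Tighten$(R)$ starts with $s_R(x)\le\sigma$. Then every call of Advance inside it, at any depth, has $t_0\le\sigma$. Indeed, slacks never increase, and by Lemma 4 the sets that Advance passes to Tighten have slack at most its own $t_0$.

We prove the first claim by induction over the calls. Since the earlier calls enlarged $\Phi$, there have been at most $2n$ calls, including the current one.

When Pack calls Advance, all positive coordinates are at least $t_0$. After Step 2 they are at least $\sigma_0>0$. Each call nested in this one lowers a coordinate by at most $\sigma_0/(4n^2)$, even at its trial points. So all these coordinates remain positive. In every call, therefore, the support of $g$ lies in that of the new $x$. The set $S_\nu$ is tight for the new $x$ and $s_{S_\nu}(g)\ge1$, so Lemma 2(b) applies with $y=g$.

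For the second claim, consider the time between Step 2 of a call of Advance and its call of Tighten$(S_i)$. At most $2n$ calls of Advance occur in this time, each with $t_0\le\sigma_i/(4n^2)$. They lower the slack of $S_i$ by at most $2n\cdot n\cdot\sigma_i/(4n^2)=\sigma_i/2$. So this slack is still positive. □

**Lemma 6.** *Pack can be run with $O(n\log n)$ minimum $T$-cut computations and $O(m)$ applications of Lemma 3.*

**Proof.** By Lemma 5, each of Advance and Tighten is called fewer than $2n$ times. A call of Advance computes $\nu+1$ minimum $T$-cuts and makes at least $\nu/r-1$ calls of Tighten. So all calls together compute $O(nr)$ minimum $T$-cuts.

There are at most $2n$ trial sequences. In each, test the terms $x_1,x_2,x_4,\dots$, and the last term if it is reached. Stop generating terms at the first failure and then bisect. This finds the last feasible term $x_j$ with $O(\log n)$ tests and $O(j+1)$ generated terms. Each accepted subtraction makes a coordinate zero, so the values of $j$ sum to at most $m+1$. □

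## 4. Reduction to perfect matchings

The second algorithm works in a multigraph in which every node belongs to $T$. If it has $n$ nodes, we identify $x\in\mathbb R^E$ with $(x,2x(E)/n)$, so that
$$s_S(x)=x(\delta(S))-2x(E)/n .$$
Let $C$ be the cone of feasible vectors. The slacks of the singletons sum to zero, so all singletons are tight on $C$. By Edmonds' theorem [5], $C$ is generated by the perfect matchings. Membership in $C$ is tested with one minimum odd cut computation.

**Lemma 7.** *Let $c$ be integral and polynomially bounded. In $m^{1+o(1)}$ time one can build a multigraph with $\Theta(n)$ nodes and $O(m)$ edges, and a polynomially bounded integral vector $x$ in its cone $C$, with the following property. A decomposition of $x$ into $k$ weighted perfect matchings yields, in $O(nk)$ time, an optimal packing of at most $k$ $T$-joins in $G$.*

**Proof.** Compute $\lambda=\lambda(G)$. The sparse certificate of Nagamochi & Ibaraki [14] gives in $O(m+n\log n)$ time an integral vector $0\le c'\le c$ with $c'(E)\le\lambda(n-1)$ and $c'(\delta(S))\ge\min\{\lambda,c(\delta(S))\}$ for all $S$.

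Replace each node $v$ by a path of $\max\{1,\lceil c'(\delta(v))/\lambda\rceil\}$ nodes, joined by edges of capacity $\lambda$. Put its first node in $T$ if $v\in T$. Distribute the edges of $v$ along the path so that each node receives capacity at most $\lambda$, cutting an edge into parallel parts when a node becomes full. The result has $O(n)$ nodes and $O(m)$ edges. Its weighted degrees are at most $3\lambda$, and its $T$-cuts have capacity at least $\lambda$.

Next replace each node $u$, of weighted degree $d_u$, by a clique on $\kappa_u$ nodes, where $\kappa_u=9$ for $u\in T$ and $\kappa_u=8$ otherwise. Give each clique edge the value $(\lambda-d_u/\kappa_u)/(\kappa_u-1)$. Spread the capacity of each edge $uv$ equally over the $\kappa_u\kappa_v$ pairs between the two cliques. Every new node has weighted degree $\lambda$. We check that every odd cut has value at least $\lambda$.

* A cut that splits no clique corresponds to a $T$-cut.
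* Suppose the cut separates one node of the clique of $u$ from the others. Then it contains clique edges of value $\lambda-d_u/\kappa_u$. The edges leaving the clique come in bundles of $\kappa_u$ equal edges, each joining one outside node to the whole clique. The cut meets every bundle, which adds at least $d_u/\kappa_u$.
* Any other split of a clique of size $\kappa\in\{8,9\}$ contributes at least $\frac{2(\kappa-2)}{\kappa-1}(1-\frac3\kappa)\lambda\ge\lambda$.

So the vector lies in $C$, and a constant multiple $x$ of it is integral.

The set of nodes derived from $v$ has odd size exactly when $v\in T$. Given a perfect matching, take the edges of $G$ from which an odd number of its edges are derived. They form a $T$-join. After the scaling is undone, the weights of these $T$-joins sum to $\lambda$, and the load on each edge $e$ is at most $c'(e)$. □

In Sections 5 and 6, $n$ is the number of nodes of the multigraph, the number of edges is polynomially bounded, and every laminar family contains all singletons.

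## 5. Splitting a dense vector

We now write $2x=p+q$ with $p,q\in C$, so that most edges appear in only one of $p$ and $q$. We move value between $p$ and $q$ along short vectors that preserve two laminar families of cuts.

**Lemma 8.** *There are integers $N=O(n\log^2n)$ and $\ell=O(\log n)$, depending only on $n$, with the following property. Given two laminar families and any $2N$ edges, one can find in $n\log^{O(1)}n$ time a nonzero $d\in\{0,\pm1\}^E$, supported on at most $\ell$ of these edges, such that $d(\delta(A))=0$ for every member $A$ of either family.*

**Proof.** In the tree of a laminar family, $uv\in\delta(A)$ exactly when the tree edge above $A$ lies on the path between the leaves $u$ and $v$. Decompose the tree by recursively removing centroids, and let $\gamma(u,v)$ be the first node of this path to be removed. For fixed $u$ it takes $O(\log n)$ values. Define $\gamma'(u,v)$ in the same way for the second family.

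Orient each given edge $uv$ arbitrarily, and put $\gamma=\gamma(u,v)$ and $\gamma'=\gamma'(u,v)$. Represent the edge in an auxiliary bipartite multigraph by joining a left node $(u,\gamma,\gamma')$ to a right node $(v,\gamma,\gamma')$. Let $N=O(n\log^2n)$ bound the number of auxiliary nodes.

Repeatedly deleting nodes of degree at most two cannot remove all $2N$ edges. In what remains, breadth-first search finds a cycle of length $O(\log n)$. The cycle is even. Let $d$ alternate between $1$ and $-1$ on it.

In the first tree, the path from $u$ to $v$ is the edge-disjoint union of the paths from $u$ and from $v$ to $\gamma$. So the contributions to $d(\delta(A))$ cancel at each auxiliary node of the cycle. The same holds in the second tree. □

Since the families contain the singletons, $d(E)=0$. In particular $s_S(d)=d(\delta(S))$ for every $S$.

Let $K$ be the least power of two with $K\ge n\ell$. Each vector below comes with a designated set of *live* edges, whose values are powers of two and at least $K$. Its other positive edges are *frozen*.

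**Lemma 9.** *Let $x\in C$ be nonzero, integral and polynomially bounded, with $M$ positive edges. In $nM^{1+o(1)}$ time one can find integral $p,q\in C$ with $p+q=2x$ and the same degrees as $x$. Each of $p$ and $q$ has at most half as many live edges as $x$, and at most $O(n\log^3n)$ more frozen edges.*

**Proof.** Start with $p=q=x$, and let $\Phi_p$ and $\Phi_q$ consist of the singletons. Initially the *unused* edges are the live edges.

While some value $w$ is shared by $2N$ unused edges, Lemma 8 gives a vector $d$ on them for the families $\Phi_p,\Phi_q$. A *full swap* replaces $(p,q)$ by $(p+wd,\,q-wd)$, after which the edges of $d$ are no longer unused.

Generate successive full swaps tentatively. Test whether $p,q\in C$ after $1,2,4,\dots$ swaps and after the last one. If all tests succeed, perform the swaps and stop. At the first failure, bisect back to the previous test. This finds $j$ such that $p,q\in C$ holds after $j$ swaps and fails after $j+1$. Perform the first $j$ swaps; the intermediate vectors need not lie in $C$. We call the next swap $d$ *blocked*.

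For a blocked swap, find by bisection the largest integer $t\in[0,w)$ with $p+td\in C$ and $q-td\in C$. By symmetry, suppose that an odd set $S$ has negative slack at $p+(t+1)d$. We *charge* the swap to $p$. Put $p'=p+td$, so that
$$0\le s_S(p')<\ell .$$
Uncross $S$ into $\Phi_p$. There are two cases.

* If $\Phi_p$ grows, the swap is *partial*, and we set $(p,q)\leftarrow(p+td,\,q-td)$.
* Otherwise the swap is *rejected*, and $p,q$ stay as they are.

In both cases the edges of $d$ cease to be unused, and we resume generating full swaps. Fewer than $n$ partial swaps are charged to $p$, since each enlarges $\Phi_p$. We must bound the rejected swaps.

*An invariant.* Let $S_1,\dots,S_k$ be the sets $S$ of the partial swaps charged to $p$ so far. We claim:

(i) $s_{S_i}(p)<\ell$ for all $i$.

(ii) A perfect matching with zero slack on all $S_i$ has zero slack on all members of $\Phi_p$.

(iii) A vector $d'$ supported on unused edges, with $d'(\delta(A))=0$ for all $A\in\Phi_p$, has $s_{S_i}(d')=0$ for all $i$.

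These statements hold initially. By (iii), no swap changes the slack of an existing $S_i$.

Consider a blocked swap charged to $p$, and let $z$ and $B_A$ be as in Lemma 1. Call a perfect matching *good* if it has zero slack on $S_1,\dots,S_k,S$. By (ii) and (2), a good matching has zero slack on all $B_A$ and avoids the support of $z$. In any decomposition of $p'\in C$, the other matchings have total weight at most $s_S(p')+\sum_is_{S_i}(p')<n\ell\le K$. Hence
$$z_e>0\quad\Longrightarrow\quad p'_e<K. \tag{3}$$
In particular, $z$ vanishes on the edges that remain unused. If the swap is partial, we have therefore shown (i) and (ii) for the longer list, and (iii) follows from (2).

*Rejected swaps.* Let $p^*$ be the final value of $p$. Let $D$ consist of the edges that were not live in $x$ and the edges of all partial swaps. Let $Y$ be the polytope of vectors $y\in C$ such that

* $y(\delta(A))=p^*(\delta(A))$ for every $A$ in the final family $\Phi_p$, and
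* $y_e=p^*_e$ whenever $e\in D$ or $p^*_e=0$.

It contains $p^*$. Let $y$ be a vertex of $Y$, and let $F$ be the set of its positive edges outside $D$. No nonzero vector supported on $F$ is orthogonal to all cuts of $\Phi_p$ and all tight cuts of $y$. So $|F|<4n$, by Lemma 2(c).

We claim that $F$ meets every rejected swap $d$ charged to $p$. Take $p,w,S,z$ as they were at that swap, and let $p''=p+wd$. Then $p''\ge0$ and $s_S(p'')<0$.

Suppose that $z_e>0$ and $d_e=0$. By (3), $p_e<K$. So $e$ was not live in $x$, or it was changed by an earlier partial swap, or a full swap has set it to zero. In each case its value is final and $y_e=p''_e$. If $y$ vanished on the support of $d$, we would thus have $z\cdot y\le z\cdot p''$.

Since the swap was rejected, all sets $A$ and $B_A$ whose slacks occur in (2) already belonged to $\Phi_p$. Their slacks are preserved by $d$ and by all later swaps, so they agree at $y$ and $p''$. Then (2) would give $s_S(y)\le s_S(p'')<0$, contradicting $y\in C$. So $y$ is positive on an edge of $d$, and this edge lies outside $D$. This proves the claim.

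Different swaps have disjoint supports, so fewer than $4n$ rejected swaps are charged to $p$. Counting both sides, there are fewer than $10n$ blocked swaps.

*Sizes and time.* In each of $p$ and $q$, declare live the edges that a full swap has doubled there. Since $d(E)=0$ for every swap, these are at most half of the live edges of $x$. The newly frozen edges are those of blocked swaps and those left unused. The first kind number at most $10n\ell$. The second kind number $O(N\log n)$, because live edges take $O(\log n)$ different values.

Each blocked swap, and the final run of swaps, costs $O(\log n)$ minimum odd cut computations with polynomially bounded integer capacities. Because of the doubling, $O(M+n)$ swaps are generated in all, each in $n\log^{O(1)}n$ time. As $M\ge n/2$, the total is $nM^{1+o(1)}$. □

## 6. Decomposing a sparse vector

In this section $x\in C$ is nonzero, integral and polynomially bounded. We delete its zero edges and put $M=|E|\ge n/2$. The aim is to decompose $x$ exactly in expected time $M^{2+o(1)}$. We will perturb $x$ within the space
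$$L=\{y\in\mathbb R^E: s_S(y)=0\text{ for every }S\text{ that is tight for }x\}.$$
Let $\Pi$ be the orthogonal projection onto $L$. To describe $L$ we search for tight cuts in contracted graphs, as in [19].

**Lemma 10.** *In $nM^{1+o(1)}$ time one can find a laminar family $\Phi$ of tight sets such that, with probability at least $0.9$, the equations $s_A(y)=0$ for $A\in\Phi$ define $L$. Given such a family, $\Pi$ can be applied to a vector in $O(nM)$ time.*

**Proof.** Start with the singletons. For a nonsingleton $A\in\Phi\cup\{V\}$, let $G_A$ be obtained by contracting each child of $A$, and also $V\setminus A$ if it is nonempty. Under $x$, all nodes of $G_A$ have degree $\lambda=2x(E)/n$.

Choose a column basis of the node-edge incidence matrix of $G_A$: a spanning forest, plus an edge closing an odd cycle in each nonbipartite component. Give the other edges independent uniform values in $\{0,2\}$, and solve for the basis edges so that all degrees are zero. Eliminating leaves and then going around the odd cycles does this in $O(M)$ time. The resulting vector $f$ is integral and polynomially bounded. A cut that is not orthogonal to the kernel of the incidence matrix has nonzero $f$-value with probability at least $1/2$.

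Put $P=\|f\|_1+1$, and compute minimum odd cuts of $G_A$ for the capacities $Px+f$ and $Px-f$. One of the two has value below $P\lambda$ exactly when some tight cut has nonzero $f$-value. Any odd cut of value below $P\lambda$ is tight for $x$, by integrality, and is not the cut of a single node of $G_A$. Add a shore $B\subset A$ of it to $\Phi$, and examine $G_B$ and the new $G_A$. The other graphs are unchanged. After $O(\log n)$ unsuccessful trials, declare a graph finished.

Only $O(n)$ graphs are examined. With probability at least $0.9$, every tight cut of every finished graph is orthogonal to its kernel. Assume this, and let $s_A(y)=0$ for all $A\in\Phi$. After subtracting a multiple of $x$ we may assume $y(E)=0$. Then $y$ restricts to a kernel vector of every $G_A$. For a tight set $S$, Lemma 2(a) and (2) now give $s_S(y)=0$. So $y\in L$.

Let $Z$ be the matrix with rows $s_A$, $A\in\Phi$. Once the lowest common ancestor of the ends of each edge is known, products with $Z$ and $Z^{\mathsf T}$ take $O(M)$ time, by subtree sums and path sums. We have $\Pi\xi=\xi-Z^{\mathsf T}u$, where $u$ solves the consistent semidefinite system $ZZ^{\mathsf T}u=Z\xi$. In exact arithmetic, the conjugate gradient method [10] solves it in fewer than $2n$ iterations. □

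Order the nodes as $v_1,\dots,v_n$. Put $J=M+n$ and $W=100nJ$. For each $j\le J$, give the pairs $v_iv_{i+1}$ independent uniform weights in $\{1,\dots,W\}$. Let $\rho_j(S)$ be the total weight of the pairs separated by $S$. The following process is defined for any $y_1\in C$. We show afterwards how to run it quickly.

**Decompose**

* Step 0. Let $\Psi$ consist of the singletons, and set $j\leftarrow1$.
* Step 1. If $y_j=0$, stop. Otherwise choose, by the rule of Lemma 11, a perfect matching $U_j$ in the support of $y_j$ that meets every $\delta(A)$, $A\in\Psi$, exactly once.
* Step 2. Let $\alpha_j$ be the largest $\alpha$ with $y_j-\alpha\chi^{U_j}\in C$. Put $y_{j+1}=y_j-\alpha_j\chi^{U_j}$.
* Step 3. If no edge of $U_j$ has become zero, consider the sets $S\not\ni v_1$ that are tight for $y_{j+1}$. Among those maximizing $s_S(\chi^{U_j})$, choose one minimizing $\rho_j(S)$, breaking ties lexicographically. Uncross it into $\Psi$.
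* Step 4. Increase $j$ and go to Step 1.

The members of $\Psi$ stay tight. By Lemma 2(b), each iteration removes an edge from the support or enlarges $\Psi$. So there are at most $J$ iterations.

**Lemma 11.** *The matchings $U_j$ can be found in total time $O(M^2\log n)$, by a deterministic rule that depends only on the supports and the families $\Psi$ seen so far.*

**Proof.** For a nonsingleton $A\in\Psi\cup\{V\}$, let $H_A$ have the children of $A$ as nodes, and the positive edges between different children as edges. Each positive edge lies in exactly one $H_A$.

As in [2], we work from the root downwards. Choose a perfect matching of $H_V$. If $A$ is entered by a chosen edge $e$ that ends in the child $A'$, choose a perfect matching of $H_A-A'$. These matchings exist: every matching in a decomposition of $y_j$ meets each cut of $\Psi$ once, and one of them contains $e$. The union of the chosen edges is $U_j$.

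We keep the matching of each $H_A$ from the previous iteration. We remove its zero edges and its edge at $A'$, and complete it by augmenting paths, each found in linear time [8]. A constant number of augmentations in every $H_A$ costs $O(M)$ per iteration. The first iteration needs at most $n$ augmentations, and each edge that becomes zero causes at most one more.

Suppose that a new set $B$ contains $a$ children of $A$ and omits $b$ of them. We discard the at most $\min\{a,b\}$ matching edges between the two groups, which causes $O(\min\{a,b\})$ further augmentations. Assign to each set its number of children minus one. The insertion splits the number $a+b-1$ into $a-1$ and $b$. The initial number is $n-1$, so the smaller parts of all these splits sum to $O(n\log n)$. Including $O(M\log n)$ time per iteration to rebuild the graphs, the total is $O(M^2\log n)$. □

Put $Q=10^4MJ$ and $P=MQ+1$. Choose $\xi$ uniformly from $\{-Q,\dots,Q\}^E$, and let
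$$y(\xi)=Px+\Pi\xi .$$
We have $\|\Pi\xi\|_1\le\sqrt M\,\|\xi\|_2\le MQ$. The positive coordinates and slacks of $x$ are at least $1$, and the coefficients of each $s_S$ lie in $[-1,1]$. Hence $y(\xi)$ lies in $C$ and has the same tight sets as $x$.

**Lemma 12.** *Fix the weights $\rho_j$ and run Decompose from $y_1=y(\xi)$. With probability at least $0.98$, every nonzero $\alpha_j$ is at least $1$.*

**Proof.** Fix $j$, and suppose that $0<\alpha_j<1$ in the run for $\xi$. Then $U_j$ has positive weight in a decomposition of $y(\xi)$, so $\chi^{U_j}\in L$. For an integer $t\ge0$ put $\xi'=\xi+t\chi^{U_j}$. Then $y(\xi')=y(\xi)+t\chi^{U_j}$.

We claim that the run for $\xi'$ has the same matchings and weights, except that $\alpha_j$ becomes $\alpha_j+t$. Put $y'_i=y_i+t\chi^{U_j}$ for $i\le j$, and $y_i'=y_i$ for $i>j$. For $i\le j$, the matching $U_j$ already has positive weight in a decomposition of $y_i$. So for every $i$, the vector $y'_i$ lies in $C$ and has the same support and tight sets as $y_i$.

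The step length in iteration $i$ is characterized by two conditions: the next vector lies in $C$, and some coordinate or slack that is positive on $\chi^{U_i}$ vanishes there. The choices in Steps 1 and 3 depend only on supports, tight sets and earlier choices. By induction, the run for $\xi'$ passes through the vectors $y'_i$. This proves the claim.

From $\xi'$ we can therefore recover $U_j$. We can also recover $t$, as the integer part of the $j$th weight, and hence $\xi$. So the map $(\xi,t)\mapsto\xi'$ is injective.

Call $\xi$ *inner* if all its coordinates are at most $Q-100J$. For inner $\xi$ and $0\le t<100J$, the vector $\xi'$ lies in the box. Thus the probability that $\xi$ is inner and $0<\alpha_j<1$ is at most $1/(100J)$. The probability that $\xi$ is not inner is at most $100JM/(2Q+1)<0.01$. Summing over $j$ completes the proof. □

**Lemma 13.** *Suppose that $y_1$ is polynomially bounded, that every nonzero $\alpha_j$ is at least $1$, and that the minimizer of $\rho_j$ in Step 3 is always unique. Then Steps 2 and 3 of each iteration can be carried out exactly in $M^{1+o(1)}$ time.*

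**Proof.** Since $y_i=\sum_{k\ge i}\alpha_k\chi^{U_k}$, every positive coordinate and every positive slack of $y_i$ is at least $1$.

Write $u=\chi^{U_j}$, and let $\mu$ be the least value of $y_j$ on $U_j$. For $0\le\alpha\le\mu$ define
$$h(\alpha)=-\min_S s_S(y_j-\alpha u).$$
Rounding the capacities and computing a minimum odd cut gives a value $\hat h(\alpha)$ within $1/(16n)$ of $h(\alpha)$. After scaling, the rounded capacities are polynomially bounded integers. Each is found with $O(\log n)$ comparisons.

If $\alpha_j=\mu$, then $h(\mu)=0$ and Step 3 does nothing. Otherwise $\mu-\alpha_j$ is a positive coordinate of $y_{j+1}$, so it is at least $1$. In this case $h$ vanishes on $[0,\alpha_j]$, and
$$\alpha-\alpha_j\le h(\alpha)\le n(\alpha-\alpha_j)\qquad(\alpha_j\le\alpha\le\mu). \tag{4}$$
In particular $h(\mu)\ge1$, so $\hat h(\mu)$ distinguishes the two cases.

In the second case, bisect $[0,\mu]$ while keeping an interval $[a,b]$ with $\hat h(a)<1/(8n)\le\hat h(b)$. Stop when $b-a\le1/(4n)$, which takes $O(\log n)$ evaluations. By (4), the number $\Delta=b-\alpha_j$ satisfies
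$$\frac1{16n^2}\le\Delta\le\frac1{2n}.$$

At the vector $y_j-bu=y_{j+1}-\Delta u$, a set $S$ that is tight for $y_{j+1}$ has slack $-\Delta s_S(u)$. Every other odd set has slack at least $1-n\Delta>0$. So the minimum odd cuts are exactly the tight cuts of $y_{j+1}$ that maximize $s_S(u)$, and all other odd cuts are larger by at least $\Delta$.

Put $\eta=1/(32n^3W)$. Add each pair $v_iv_{i+1}$ as an edge whose capacity is $\eta$ times its weight. This adds less than $\Delta/2$ to any cut. The set $S$ prescribed in Step 3 now gives the unique minimum odd cut, by a margin of at least $\eta$. It remains so after the capacities are rounded down to multiples of $\eta/(2J)$. One more minimum odd cut computation finds $S$, and then $\alpha_j=s_S(y_j)/s_S(u)$ exactly. □

**Lemma 14.** *The vector $x$ can be written as a nonnegative combination of $O(M)$ perfect matchings in expected time $M^{2+o(1)}$.*

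**Proof.** Apply Lemma 10, choose $\xi$, and run Decompose from both $y(\xi)$ and $y(-\xi)$. These two vectors have the same distribution, and their sum is $2Px$.

The isolation lemma [13] states that if $k$ elements get independent uniform weights in $\{1,\dots,W\}$, then any fixed nonempty family of subsets has a unique lightest member with probability at least $1-k/W$. A set $S\not\ni v_1$ is determined by the pairs it separates, and the candidates in iteration $j$ do not depend on $\rho_j$. So a tie occurs in a given run with probability at most $Jn/W=0.01$.

By Lemmas 10–13, with probability at least $0.8$ both runs are carried out correctly in $M^{2+o(1)}$ time. We abandon an attempt if a step cannot be executed or the time bound is exceeded. Otherwise we check, in $O(nM)$ time, that the weights are nonnegative and that the weighted matchings sum to $2Px$. We repeat until this check succeeds. □

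## 7. Final analysis

**Theorem 1.** *For arbitrary nonnegative rational capacities, a maximum fractional packing with at most $m$ $T$-joins can be found deterministically with $O(n\log n)$ minimum $T$-cut computations and $O(n^3m)$ further operations. The algorithm is strongly polynomial and runs in $O(n^3m\log n)$ time.*

**Proof.** The operation counts follow from Lemmas 3 and 6 and the $O(n^2m)$ bound for a minimum $T$-cut. Only Advance changes the common denominator of $x$, and each of its fewer than $2n$ calls multiplies it by at most $n$. So all numbers have polynomial length.

After a generator $g$ is subtracted, some coordinate or slack that is positive on $g$ vanishes at $x$. It then vanishes on every later generator of positive weight. Hence the generators of positive weight are linearly independent. If $\delta(S)$ is a minimum $T$-cut of the input, they all lie in the hyperplane $s_S=0$ of $\mathbb R^{m+1}$. So there are at most $m$ of them. □

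**Theorem 2.** *For polynomially bounded nonnegative integer capacities, a maximum fractional packing with $O(m\log^5n)$ $T$-joins can be found by a randomized algorithm whose output is always correct and whose expected number of arithmetic operations is $nm^{1+o(1)}$.*

**Proof.** Take the vector given by Lemma 7 and multiply it by $K$. Replace each edge by parallel edges, one for each nonzero binary digit of its value. This gives $M_0=O(m\log n)$ edges, which we declare live.

Apply Lemma 9 recursively, to the least depth $k\ge0$ with $M_0/2^k\le n$. Then $2^k=O(m\log n/n)$, and all entries remain polynomially bounded. Each of the $2^i$ vectors at depth $i$ has at most $M_0/2^i$ live edges and $O(n\log^4n)$ frozen edges. So each level has $O(m\log^5n)$ positive edges in total, and the recursion takes $nm^{1+o(1)}$ time.

The $2^k$ final vectors sum to $2^k$ times the initial one, and each has $O(n\log^4n)$ positive edges. Lemma 14 decomposes each of them into $O(n\log^4n)$ perfect matchings in expected time $n^{2+o(1)}$. This gives $O(m\log^5n)$ matchings in expected time $nm^{1+o(1)}$. After rescaling, Lemma 7 turns them into an optimal packing.

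The conjugate gradient iterates in Lemma 10 are determined by linear systems of polynomial size. Each iteration of Decompose multiplies the common denominator by at most $n$. So all numbers have polynomial length. □

The bound of Theorem 2 is almost best possible for explicit output, by the familiar example for flow decomposition. Let $n\le m\le n^2$. Take a path of $n$ edges from $s$ to $s'$. Join $s'$ to every node of a set $X$, and join every node of a set $Y$ to $t$, where $|X|=|Y|=n$. Give all these edges capacity $m$, and add $m$ edges of capacity one between $X$ and $Y$. The graph has $O(n)$ nodes and $O(m)$ edges. For $T=\{s,t\}$ the unit edges form a minimum $T$-cut, and every $T$-join contains one of them. An optimal packing therefore has at least $m$ $T$-joins, each containing the whole path. Listing them takes $\Omega(nm)$ time.

Finally, both theorems apply to a rational point of the perfect matching polytope. With $T=V$ and the point as capacities, every singleton is tight. So the $T$-joins of an optimal packing are perfect matchings, and they use all the capacity. The point can thus be written as a convex combination of at most $m$ perfect matchings in $O(n^3m\log n)$ time. If its coordinates have a polynomially bounded common denominator, it can be written as a convex combination of $O(m\log^5n)$ perfect matchings in expected time $nm^{1+o(1)}$.
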